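# Quantile Exponents for the Central Quantile Subspace with Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** With normal predictors, least squares finds the index of a conditional mean whenever its slope is nonzero. Christou (2019) carried this idea over to conditional quantiles, starting from an estimate of the central subspace. We ask how many observations are needed when no such estimate is supplied and the number $p$ of predictors grows. We assume standard normal predictors, a fixed continuous link $g$ with a fixed number of indices, and a conditional density that, near the quantile, is bounded away from zero and infinity in probability. We define an integer $\kappa^*(g)$, possibly infinite, that does not depend on the quantile level. When it is finite, a polynomial time algorithm estimates the central quantile subspace to any fixed accuracy from $p^{\max(1,\kappa^*/2)}$ observations, up to logarithmic factors, even if the noise depends on every predictor. When $\kappa^*\ge2$, we construct noise for which statistical query algorithms and low-degree tests cannot lower the exponent $\kappa^*/2$. A second integer $\kappa(g)\le\kappa^*(g)$ plays the same role for achieving any nonvanishing overlap with the subspace. The link $z^3-z$ has a nonzero least squares slope, and yet $\kappa=\kappa^*=3$. For a single index link whose level sets have measure zero, $\kappa$ is infinite exactly when the link oscillates forever between its infimum and its supremum.

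## 1 Introduction

Let $Q_\tau(Y|X)$ be the $\tau$th conditional quantile of a response $Y$ given $p$ predictors $X$. The $\tau$th central quantile subspace ($\tau$-CQS) is spanned by the fewest linear combinations of $X$ that determine this quantile. It can be much smaller than the central subspace (CS), which determines the whole conditional distribution. Estimators for fixed $p$ were given by, among others, Kong and Xia (2014), Luo et al. (2014) and Christou (2019).

For a single index conditional mean and normal predictors, the least squares slope is proportional to the index (Brillinger 1983, Li and Duan 1989). If that slope is nonzero and $Y$ has a bounded fourth moment, $n\gg p$ observations suffice, whatever the noise. Christou (2019) showed that the slope of $Q_\tau(Y|X)$ on $X$ likewise lies in the $\tau$-CQS. Since the quantile is not observed, her method first estimates the CS, and her theory assumes that this has been done at the $\sqrt n$ rate. It is natural to ask whether that assumption can be removed, and at what cost in $p$.

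Such costs are known when the CS has fixed dimension. Damian et al. (2024) call the lowest order of a moment of the index that varies with $Y$ the *generative exponent* $k$. They show that $p^{\max(1,k/2)}$ observations suffice in polynomial time, with matching statistical query and low-degree lower bounds. Damian et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) treat several indices. Diakonikolas et al. (2025a, 2025b) allow corrupted responses, and use $p^{O(k)}$ observations under a condition on moments of order $k$. These results do not say which order a quantile restriction guarantees. For example, a single index polynomial link with additive normal noise always has $k\le2$ (Damian et al. 2024; see also Chen and Meka 2020). We will see that this fails under a quantile restriction.

In this paper we determine the guaranteed order for *each continuous link*, under normal predictors and the density condition of Assumption 2.1. There are three parts.

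1. We characterize the largest generative exponent compatible with a given quantile link (Theorem 2.4).
2. We evaluate it for several families of single index links and, for links with null level sets, decide when it is finite (Theorems 3.1 and 3.3). Neither the least squares slope nor the number of oscillations determines it.
3. We prove lower bounds for statistical query algorithms and low-degree tests, and give an estimator that attains their exponent without estimating the CS (Theorems 4.1 and 4.3).

Several tools come from earlier work. Hiding a direction by matching moments goes back to Diakonikolas et al. (2017), and our proof of Theorem 4.1 follows Feldman et al. (2017) and Damian et al. (2024) once the noise is constructed. Duality between hard noise and polynomials was used for classification by Diakonikolas et al. (2021, 2022). Our algorithm combines the growing subspaces of Diakonikolas et al. (2025a) with the unfolded Hermite statistics of Damian et al. (2025).

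Section 2 defines the exponents. Section 3 evaluates them for a single index quantile regression (SIQR) model, and Section 4 converts them into sample sizes for a multi index (MIQR) model. Section 5 is a discussion. Notation, standard facts and the longer proofs are in the Appendix.

## 2 The Quantile Exponent

We consider a sequence of models indexed by $p$.

**Assumption 2.1** The level $\tau\in(0,1)$, the dimension $d$ and the continuous link $g:\mathbb R^d\to\mathbb R$ are fixed, and there is no direction along which $g$ is constant on every line. For each $p$,
$$X\sim N(0,I_p),\qquad Q_\tau(Y|X)=g(B^\top X),\qquad B^\top B=I_d .$$
The response has a conditional density $f$, and there is a function $\Lambda=\Lambda(X)\ge1$ with
$$1/\Lambda\le f\{g(B^\top X)+e\mid X\}\le\Lambda\quad\text{for }|e|\le1,\qquad \lim_{L\to\infty}\sup_p\Pr(\Lambda>L)=0. \tag{2.1}$$

The $\tau$-CQS is then the column space of $B$. The CS may be all of $\mathbb R^p$.

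Let $Z$ be standard normal in $\mathbb R^r$, with law $\gamma$ and density $\varphi$. Let $\mathcal M_k$ be the set of laws on $\mathbb R^r$ whose moments of order at most $k$ exist and equal those of $\gamma$.

**Definition 2.2** Let $g:\mathbb R^r\to\mathbb R$ be continuous and nonconstant. A *witness of order $k$* is a nonzero polynomial $R$ of degree at most $k$, with $ER(Z)=0$, such that
$$\int_{\{g>t\}}R\,d\pi\ge0\qquad\text{for all }t\in\mathbb R\text{ and all }\pi\in\mathcal M_k. \tag{2.2}$$
The *quantile exponent* $\kappa(g)$ is the least order of a witness. We set $\kappa(g)=\infty$ if there is no witness, or if $g$ is constant.

Thus a witness is nonnegatively correlated with every bounded increasing transformation of the link, under every law that looks normal up to order $k$. A witness of order $k$ is also one of every higher order. The level $\tau$ does not appear in the definition.

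**Lemma 2.3** Let $R$ be a witness of order $k$ and let $\pi\in\mathcal M_k$. Suppose that $\{g<t\}$ and $\{g>t\}$ each contain a nonempty open set on which $\pi$ dominates a measure with positive density. Then the inequality in (2.2) is strict.

**Proof:** Suppose the integral is zero. If $\zeta$ is bounded and orthogonal under $\pi$ to all polynomials of degree at most $k$, then $(1\pm\epsilon\zeta)\pi\in\mathcal M_k$ for small $\epsilon$. So (2.2) gives $\int\zeta R\,1\{g>t\}\,d\pi=0$. By the Hahn–Banach theorem in $L^1(\pi)$, the function $R\,1\{g>t\}$ equals a polynomial $\pi$-almost everywhere. That polynomial is $0$ on one open set and $R$ on another. Hence $R=0$, a contradiction. $\blacksquare$

**Theorem 2.4** Let $g:\mathbb R^r\to\mathbb R$ be continuous, $\tau\in(0,1)$ and $k\ge1$. The following are equivalent.

(i) $\kappa(g)>k$.

(ii) There is a response $Y$ with $Q_\tau(Y|Z)=g(Z)$ such that the law of $Z$ given $Y$ is in $\mathcal M_k$. Its conditional density is bounded, continuous and positive, and satisfies (2.1) with a constant $\Lambda$.

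(iii) There is a response $Y\in[-\infty,\infty]$ with $\Pr\{Y<g(Z)\mid Z\}=\tau$ such that the law of $Z$ given $Y$ is almost surely in $\mathcal M_k$. Given $Z$, the law of $Y-g(Z)$ dominates a positive multiple of Lebesgue measure on $(-1,1)$.

**Proof:** Appendix B.2 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii), and suppose that $g$ is nonconstant with a witness $R$ of order $k$. Write $\pi_y$ for the law of $Z$ given $Y=y$. Then
$$0=\tau ER(Z)=E[R(Z)1\{g(Z)>Y\}]=E\int_{\{g>Y\}}R\,d\pi_Y .$$
The inner integral is nonnegative by (2.2), and it is zero if $Y=\pm\infty$.

The joint law of $(Y,Z)$ dominates a measure with positive density on $\{|y-g(z)|<1\}$. Disintegrate both measures with respect to $y$. For a set of $y\in(\inf g,\sup g)$ of positive probability, $\pi_y$ then dominates a measure with positive density on $\{z:|g(z)-y|<1\}$. For these $y$ the inner integral is positive by Lemma 2.3, a contradiction. $\blacksquare$

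So $\kappa(g)$ is the supremum of the generative exponent over noise of this kind. It will govern the search for a first direction.

Because the noise may depend on directions outside the $\tau$-CQS, it can also hide the remainder of an index that is partly known. Let $S$ be a $d\times r$ matrix of rank $r\ge1$ with $SS^\top\preceq I_d$. Write the index as $U+SZ$, where the known part $U\sim N(0,I_d-SS^\top)$ is independent of $Z$. Put $g_{u,S}(z)=g(u+Sz)$ and define
$$\kappa_S(g)=\operatorname*{ess\,inf}\kappa(g_{U,S}),\qquad \kappa^*(g)=\sup_S\kappa_S(g). \tag{2.3}$$
Measurability in $U$ is checked in Appendix B.2. The choice $S=I_d$ gives $\kappa(g)$, so $\kappa\le\kappa^*$.

Under Assumption 2.1, $g_{U,S}$ is nonconstant with positive probability. Indeed, the ranges of $I_d-SS^\top$ and $S$ together span $\mathbb R^d$, so otherwise $g$ would be constant along the range of $S$.

## 3 The Exponent for a SIQR Model

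In this section $d=1$, and $He_D$ is the monic Hermite polynomial of degree $D$.

**Theorem 3.1** Let $g:\mathbb R\to\mathbb R$ be continuous and nonconstant.

(a) $\kappa(g)=1$ if and only if $g(z)\le g(z')$ for all $z<0<z'$, or $g(z)\ge g(z')$ for all $z<0<z'$. Monotone links have $\kappa^*=1$.

(b) A polynomial of degree $D$ has $\kappa^*\le D$. We have $\kappa=\kappa^*=D$ for $He_D(z)+\delta z$ when $D\ge2$ and $|\delta|$ is small enough. We have $\kappa=\kappa^*=3$ for $z^3-bz$ with any $b>0$.

(c) Let $c>0$, and suppose that $g(z')\ge g(z)$ whenever $z'>z+c$. Then $\kappa(g)\le10c^2+3$. If $c^3\le1/2$, then $\kappa(g)\le3$.

(d) The links $g_N(z)=z+\frac13\sin(Nz)$ have $\kappa(g_N)\le3$ for every $N$, while $\kappa^*(g_N)\to\infty$ as $N\to\infty$.

**Proof:** (a) Up to scale, a witness of order one is $z$ or $-z$. We treat $z$; the other case is symmetric. If $g(z)>g(z')$ for some $z<0<z'$, the centered law on $\{z,z'\}$ violates (2.2). Otherwise each set $\{g>t\}$ is contained in $[0,\infty)$ or contains $(0,\infty)$, and (2.2) holds. Monotonicity passes from $g$ to every $g_{u,S}$.

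(b) The polynomial $R=g-Eg(Z)$ is a witness of order $D$, because (2.2) is then the covariance of $g$ and $1\{g>t\}$ under $\pi$. The same holds for every nonconstant $g_{u,S}$, so $\kappa^*\le D$. This argument applies to any $d$.

Suppose $g=He_D$ had a witness $R$ of order $D-1$. Then
$$\int E[R(Z)1\{g(Z)>t\}]\,dt=E\{R(Z)g(Z)\}=0,$$
contrary to Lemma 2.3 with $\pi=\gamma$. By Lemma B.1, the inequality $\kappa>D-1$ persists for $He_D+\delta z$ with small $|\delta|$.

Now let $g=z^3-bz$, and suppose that $R$ is a witness of order two. Since $g$ is odd, $-R(-z)$ is a witness too. Their sum is a multiple of $z$. It is nonzero by Lemma 2.3, and taking $\pi=\gamma$ and $t$ large shows that the multiple is positive. Fix $0<x<\min(1,\sqrt b)$, so that $g(x)<0<g(-x)$. Let $\pi$ be the symmetric law of variance one on $\{\pm x,\pm L\}$. Its outer atoms have mass $O(L^{-2})$. Hence $\int_{\{g>0\}}z\,d\pi\to-x/2$ as $L\to\infty$, a contradiction.

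(c) Let $k=2j+1$ with $j\ge1$, and let $R=z^k$. A set $G=\{g>t\}$ other than $\emptyset$ and $\mathbb R$ satisfies $(s+c,\infty)\subseteq G\subseteq[s,\infty)$, where $s=\inf G$ is finite. If $s\ge0$ or $s+c\le0$, then (2.2) is immediate. Otherwise $G$ differs from $(0,\infty)$ only within $[-c,c]$. For $\pi\in\mathcal M_k$ this gives
$$\int_Gz^k\,d\pi\ \ge\ \tfrac12\int|z|^k\,d\pi-c^k\ \ge\ \tfrac12(EZ^{2j})^{k/(2j)}-c^k .$$
For $j=1$ the right side is $1/2-c^3$. In general $EZ^{2j}\ge j!\ge(j/e)^j$, so it is nonnegative for $j=\lceil5c^2\rceil$.

(d) The first claim is (c) with $c=2/3$. For the second, fix $k$ and take the nodes $x_0,\dots,x_k$ of Fact 4 in Appendix A. Choose $\sigma>0$ with $\sigma(1+\max|x_i|)<1/3$. Let $N$ be large. Then for every $u$, the function
$$g_N(u+\sigma z)-u=\sigma z+\tfrac13\sin(Nu+N\sigma z)$$
is positive at some $x_i^+$ and negative at some $x_i^-$, both within $\epsilon_k$ of $x_i$.

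Suppose that $R$ is a witness of order $k$ for $g_N(u+\sigma\,\cdot)$. Apply (2.2) at level $u$ to the law supported on $x_i^+$ and the points $x_l^-$, $l\ne i$. This gives $R(x_i^+)\ge0$ for each $i$. But $R$ has mean zero under the law supported on all the $x_i^+$. So $R$ has $k+1$ roots and vanishes. Hence $\kappa_\sigma(g_N)>k$. $\blacksquare$

**Remark 3.2** The sign of $\tau-\Pr(Y\le t\mid Z)$ is that of $g(Z)-t$. This suggests using a polynomial with the same sign pattern, as is done for Massart noise by Diakonikolas et al. (2022). For $g_N$, such a polynomial needs degree of order $N$ at every level $t$. Part (d) shows that the levels taken together force a signal at order three or lower.

**Theorem 3.3** Let $g:\mathbb R\to\mathbb R$ be continuous, with all level sets of Lebesgue measure zero. Then $\kappa(g)=\infty$ if and only if, as $z\to+\infty$ or as $z\to-\infty$,
$$\liminf g(z)=\inf g\quad\text{and}\quad\limsup g(z)=\sup g. \tag{3.1}$$

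**Proof:** Assume (3.1), and suppose that $R$ is a witness of order $k$. Move the nodes of Fact 4 slightly, so that $\inf g<g(x_i)<\sup g$ for all $i$. Adding one more atom at $x$ and using (2.2) shows that
$$R(x)\ge0\ \text{ if }g(x)>\max_ig(x_i),\qquad R(x)\le0\ \text{ if }g(x)<\min_ig(x_i).$$
Both kinds of points occur arbitrarily far out at one end of the line. Hence $R=0$, a contradiction.

Now assume that (3.1) fails at both ends. We can choose $\inf g<s<t<\sup g$ so that, near each end, at least one of the closed sets $F_-=\{g\le s\}$ and $F_+=\{g\ge t\}$ is absent. On a compact interval these sets are a positive distance apart. They therefore alternate only finitely often, and some polynomial $q$ is positive on $F_+$ and negative on $F_-$.

Polynomials are dense in $L^2(|q|\,d\gamma)$. Choose polynomials $A_\pm$ close to $|q|^{-1/2}1_{F_\pm}$ in this space. Then $qA_\pm^2$ is close to $\pm1_{F_\pm}$ in $L^1(\gamma)$. For some $b>0$ near $\gamma(F_+)/\gamma(F_-)$, the polynomial $R=q(A_+^2+bA_-^2)$ has mean zero and satisfies
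$$\int_{\{g>y\}}R\,d\gamma\ge\gamma(F_+)/2>0\qquad\text{for all }y\in[s,t]. \tag{3.2}$$
Since $R\ge0$ on $F_+$ and $R\le0$ on $F_-$, inequality (2.2) holds at all levels outside $[s,t]$ whenever $k\ge\deg R$.

Suppose that for every large $k$ it failed at some $y_k\in[s,t]$ and $\pi_k\in\mathcal M_k$. Along a subsequence $y_k\to y$. By the method of moments $\pi_k\to\gamma$ weakly, and $R$ is uniformly integrable. As $\gamma(g=y)=0$, the integrals converge to the left side of (3.2), a contradiction. So $R$ is a witness of some finite order. $\blacksquare$

For example, $\sin z$ and $z\sin z$ have $\kappa=\infty$. For every $\delta>0$, the links $\sin z+\delta z$ and $e^{-\delta z^2}\sin z$ have finite $\kappa$.

## 4 Estimation of the $\tau$-CQS for a MIQR Model

We return to general $d$.

### 4.1 Population level - Lower bound

A *statistical query algorithm of sample size $n$* (Kearns 1998) adaptively chooses functions $q(x,y)\in[-1,1]$. For each one it is told $Eq(X,Y)$ with an arbitrary error of size at most $n^{-1/2}$. Part (b) below is the usual low-degree criterion (Kunisky et al. 2019).

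**Theorem 4.1** Let $\tau$ and $g$ be as in Assumption 2.1, let $S$ be as in (2.3), and let $K$ be an integer with $2\le K\le\kappa_S(g)$. There are laws $P_\theta$, indexed by unit vectors $\theta$, that satisfy Assumption 2.1 with link $g$ and basis matrices $B_\theta$, and have the following properties. Let $\theta$ be uniform, let $0<\epsilon<1/2$, and let $n=o(p^{K(1/2-\epsilon)})$.

(a) Suppose a statistical query algorithm of sample size $n$ makes at most $\exp(p^\epsilon)$ queries and returns a subspace $\widehat V$ of bounded dimension. Then there are valid answers for which
$$\|(I-P_{\widehat V})B_\theta\|_F\ge\|S\|_F-o_p(1).$$

(b) There is a law $P_0$ under which $Y$ depends only on the first $d$ predictors, with the following property. Let $T$ be a statistic of $n$ observations that is a polynomial of degree at most $p^\epsilon$ in the predictors, depends arbitrarily on the responses, and has variance one under $P_0$. Then $E(E_\theta T)-E_0T\to0$.

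If $S=I_d$, then the CS equals the $\tau$-CQS under $P_\theta$, and (a) says that $\|P_{\widehat V}B_\theta\|_F\to0$ in probability.

**Proof:** See Appendix B.3. $\blacksquare$

**Remark 4.2** For $g(z)=z^3-z$, the slope used by Christou (2019) is $E\{XQ_\tau(Y|X)\}=2B$. Nevertheless, Theorem 4.1 applies with $S=1$ and $K=3$. In that model $E(X|Y)=0$ and $\operatorname{var}(X|Y)=I_p$, so sliced inverse regression and its second-order relatives cannot supply the initial estimate of the CS. The link $\sin z$ also has a nonzero slope, and for it the theorem applies with every $K$, the noise depending on $K$.

### 4.2 Sample level - Algorithm

The algorithm needs $\tau$, $d$, an order $k$ and a tuning integer $m\ge d$. It does not otherwise use the link. The Hermite tensors $H_j$ are defined in Appendix A.

---

**Sample Level Algorithm:** Split $n$ independent observations into $2m+1$ equal parts, and set $V=\{0\}$.

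1. Choose an orthonormal basis of $V$. Cut each coordinate of $P_VX$ into $m$ intervals of equal normal probability. This gives cells $C$, each of probability $m^{-\dim V}$.
2. Let $X_\perp$ be the component of $X$ in $V^\perp$. Define $T_{Cjl}=E\{1_C\tanh^l(Y)H_j(X_\perp)\}$, arranged as a matrix whose rows correspond to the first tensor index, and
$$M_V=m^{\dim V}\sum_C\sum_{j=1}^k\sum_{l=1}^m2^{-l}\,T_{Cjl}T_{Cjl}^\top .$$
Take two unused parts of the sample. Estimate the left factors by averages over one part and the right factors by averages over the other, and symmetrize the result.
3. Enlarge $V$ by the $m$ leading eigenvectors of this estimate in $V^\perp$.
4. Carry out Steps 1–3 a total of $m$ times.
5. Let $x\in\mathbb R^{m^2}$ be the coordinates of $P_VX$. Consider the functions $h(G^\top x)$, where $G^\top G=I_d$ and $h:\mathbb R^d\to[-1,1]$ is $m$-Lipschitz. Fix a finite $1/m$-net of this class in $L^1(\gamma)$. Using the last part of the sample, minimize $\sum_i\rho_\tau\{\tanh Y_i-h(G^\top x_i)\}$ over the net, where $\rho_\tau$ is the check loss. Report the selected $G$, in the original coordinates, as $\widehat B$.

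---

For fixed $d$, $k$ and $m$, the running time is polynomial in $n$ and $p$.

**Theorem 4.3** Under Assumption 2.1, fix $k$ and let $p\to\infty$ with
$$\frac{n}{p^{\max(1,k/2)}(\log n)^{k+2}}\to\infty .$$

(a) If $k\ge\kappa(g)$, there is $\eta>0$ such that, for every sufficiently large fixed $m$, the subspace $V$ from the first round satisfies $\Pr(\|P_VB\|_F^2\ge\eta)\to1$.

(b) If $k\ge\kappa^*(g)$, then for every $\epsilon>0$ and every sufficiently large fixed $m$,
$$\Pr\{\|(I-P_{\widehat B})B\|_F\le\epsilon\}\to1 .$$

**Proof:** See Appendix B.4. $\blacksquare$

The exponents in Theorems 4.1 and 4.3 agree whenever the relevant integer, $\kappa$ or $\kappa^*$, is finite and at least two. If it equals one, a nearly linear sample suffices. Theorem 3.1(d) shows that the two tasks can be far apart. For $g_N$, a nonvanishing overlap costs at most $p^{3/2}$ observations up to logarithms, while the lower bound for accurate estimation has an exponent that is unbounded in $N$.

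## 5 Discussion

For normal predictors and links with finite $\kappa^*$, the $\tau$-CQS can be estimated in polynomial time without a preliminary estimate of the CS and without a nonzero least squares slope. Within the two computational models considered, the linear sample size enjoyed by the conditional mean cannot be recovered once $\kappa^*\ge3$.

The lower bounds do not cover all polynomial time algorithms. They are worst-case over the noise: the constructed density at the quantile does not depend on $p$, but it may be small. The algorithm is intended to establish the exponent. Its constants are very large, and we do not prove a $\sqrt n$ rate for it. It would be interesting to find the exponent under a prescribed bound on $\Lambda$, and its analogue for other statistical functionals.

## Appendix A Notation and Standard Facts

We write $P_V$ for the orthogonal projection onto $V$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ do not depend on $n$ or $p$. The symmetric tensor $H_j(x)$ is defined by $\langle H_j(x),v^{\otimes j}\rangle=He_j(v^\top x)/\sqrt{j!}$ for unit vectors $v$.

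1. For $Z$ standard normal in $\mathbb R^r$ and any tensor $G$, we have $E\langle H_j(Z),G\rangle^2\le\|G\|_F^2$ and $E\|H_j(Z)\|_F^2=\binom{j+r-1}{j}$. Every $F\in L^2(\gamma)$ satisfies $EF^2=\sum_j\|E(FH_j)\|_F^2$.
2. (Hypercontractivity; Janson 1997, Chapter 5.) A polynomial $F$ of degree $j$ satisfies $\|F\|_{L^q(\gamma)}\le(q-1)^{j/2}\|F\|_{L^2(\gamma)}$ for $q\ge2$.
3. (Tropp 2016.) Let $A=\sum_iA_i$ be a sum of independent centered $d_1\times d_2$ matrices, and let $\ell=\log(d_1+d_2)$. For an absolute constant $C$,
$$E\|A\|^2\le C\ell\max(\|EAA^\top\|,\|EA^\top A\|)+C\ell^2E\max_i\|A_i\|^2 .$$
4. Let $x_0,\dots,x_k$ be the zeros of $He_{k+1}$. There is $\epsilon_k\in(0,1)$ such that any points $x_i'$ with $|x_i'-x_i|<\epsilon_k$ are the support of a law in $\mathcal M_k$. So are these points together with any one further point. Indeed, the Gauss–Hermite weights are positive, and the $k+1$ moment equations determine the weights continuously from the nodes and from a small added mass.

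## Appendix B Proof of Main Results

### B.1 Some Lemmas

We first set up a way of correcting moments. Fix $k$ and a continuous probability density $\omega$ supported in the unit ball of $\mathbb R^r$. For a signed measure $\mu$, let $\mathcal K\mu=q\omega$, where $q$ is the unique polynomial of degree at most $k$ for which $q\omega$ and $\mu$ have the same moments up to order $k$.

Let $\chi_L\in[0,1]$ be continuous, equal to one on $\{|z|\le L\}$ and zero on $\{|z|\ge L+1\}$. For a large fixed $L_0$, the function
$$\pi_0=\chi_{L_0}\varphi+\mathcal K\{(1-\chi_{L_0})\varphi\}$$
is a continuous, compactly supported density in $\mathcal M_k$ that dominates a positive multiple of $\omega$. Hence, for a constant $C_0$,
$$|\mathcal K\mu|\le C_0\max_{|\alpha|\le k}\Big|\int z^\alpha d\mu\Big|\ \pi_0 . \tag{B.1}$$
Let $\mathbf h$ be a vector whose entries form a basis of the polynomials of degree at most $k$ with $\gamma$-mean zero.

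**Lemma B.1** A nonconstant continuous $g$ has $\kappa(g)>k$ if and only if there are finitely many continuous, compactly supported probability densities $\eta_i$ on $\mathbb R$ and $\pi_i\in\mathcal M_k$ such that zero is interior to the convex hull of the vectors
$$c_i(g)=\iint\mathbf h(z)1\{y<g(z)\}\eta_i(y)\pi_i(z)\,dy\,dz .$$
In that case, if continuous links $g_j$ converge pointwise to $g$, the same densities work for $g_j$ when $j$ is large.

**Proof:** A witness $v^\top\mathbf h$ would satisfy $v^\top c_i\ge0$ for all $i$. This proves sufficiency.

Conversely, let $\kappa(g)>k$, and let $R=v^\top\mathbf h$ with $|v|=1$. There are $t$ and $\pi\in\mathcal M_k$ with $\int_{\{g>t\}}R\,d\pi<0$. Take $\eta$ supported in a short interval just above $t$, with distribution function $F$. By dominated convergence, $\int R\,F(g)\,d\pi<0$ if the interval is short enough.

The integrand is now continuous. Truncating and mollifying $\pi$ gives a continuous, compactly supported $\tilde\pi$ for which this integral and the moments up to order $k$ are as close to those of $\pi$ as we wish. Fix a small $\epsilon$, and then take $\tilde\pi$ close enough. By (B.1),
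$$(1-\epsilon)\{\tilde\pi+\mathcal K(\pi-\tilde\pi)\}+\epsilon\pi_0$$
is a density in $\mathcal M_k$, and the integral remains negative for it.

By compactness of the unit sphere, finitely many such pairs give $\min_iv^\top c_i<0$ for all $v\ne0$. So zero is interior to their convex hull. The last claim follows from $c_i(g_j)\to c_i(g)$. $\blacksquare$

**Lemma B.2** Let $X\sim N(0,I_p)$, and let $|w|\le1$ depend on $X$ in any way. Arrange $T=E\{wH_j(X)\}$ as a $p\times p^{j-1}$ matrix. Let $\widehat T_1,\widehat T_2$ be independent sample averages of $n\ge p\ge3$ terms each. Then
$$E\|\widehat T_1\widehat T_2^\top-TT^\top\|\le C(\Delta+\Delta^{1/2}),\qquad \Delta=(\log n)^{j+2}p^{\max(1,j/2)}/n .$$

**Proof:** Put $N_a=\widehat T_a-T$. Let $D$ be a fixed matrix with $p^{j-1}$ columns and at most $p^j$ rows, and let $G=wH_j(X)D^\top$. Fact 1 gives $\|T\|_F\le1$ and
$$\|EGG^\top\|\le\|D\|_F^2,\qquad\|EG^\top G\|\le p\|D\|^2,\qquad E\|H_j(X)D^\top\|_F^2\le p\|D\|_F^2 .$$
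Fact 2 with $q=2\log n$ gives $E\max_{i\le n}\|G_i\|_F^2\le C(\log n)^jp\|D\|_F^2$. Since $p\le n$, Fact 3 yields
$$E\|N_aD^\top\|^2\le C(\log n)^{j+2}(\|D\|_F^2+p\|D\|^2)/n. \tag{B.2}$$

Taking $D=T$ gives $E\|N_aT^\top\|^2\le C\Delta$. Taking $D=I$ gives $E\|N_2\|^2\le C(\log n)^{j+2}(p^{j-1}+p)/n$. Also $E\|N_2\|_F^2\le p^j/n$. Finally, condition on $N_2$ and take $D=N_2$ in (B.2). This gives $E\|N_1N_2^\top\|^2\le C\Delta^2$. $\blacksquare$

Below, $M_V$ is regarded as a $p\times p$ matrix that vanishes on $V$.

**Lemma B.3** Under Assumption 2.1, $\operatorname{tr}M_V\le1$. If $k\ge\kappa^*(g)$, then for each $\delta>0$ there are $\eta>0$ and $m_0$ such that $\operatorname{tr}(B^\top M_VB)\ge\eta$ for all $p$, all $m\ge m_0$ and all $V$ with $\|(I-P_V)B\|_F\ge\delta$. For $V=\{0\}$ it is enough that $k\ge\kappa(g)$.

**Proof:** The tensors $T_{Cjl}/\Pr(C)$ are Hermite coefficients of $E(\tanh^lY\mid C,X_\perp)$, which is bounded by one. So $\sum_j\|T_{Cjl}\|_F^2\le\Pr(C)^2$, and the trace bound follows.

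Suppose the second claim fails. Then there is a sequence of triples $(p,V,m)$ with $m\to\infty$, $\|(I-P_V)B\|_F\ge\delta$ and $\operatorname{tr}(B^\top M_VB)\to0$. Put
$$U=B^\top P_VX,\qquad W=B^\top(I-P_V)X .$$
Along a subsequence, $(U,W,Y,\Lambda)$ converges in law, with $Y$ regarded as an element of $[-\infty,\infty]$. In the limit, $U$ and $W$ are independent normal vectors with covariances $I_d-\Sigma$ and $\Sigma$, where $\operatorname{tr}\Sigma\ge\delta^2$. Write $\Sigma=SS^\top$ with $S$ of full column rank, and $W=SZ$.

We first check the quantile restriction in the limit. Let $e=Y-g(U+W)$. Integrate the two bounds in (2.1) against nonnegative, continuous, compactly supported functions of $(U,W,\Lambda)$ and of $e\in(-1,1)$. The resulting inequalities pass to the limit. Hence $e$ has no atom at zero, and its law given $(U,W)$ dominates a positive multiple of Lebesgue measure on $(-1,1)$. Because there is no atom, the identity $\Pr(e<0\mid U,W)=\tau$ also passes to the limit.

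We next check the moments. Let $b\in\mathbb R^d$ be a unit vector, let $v=(I-P_V)Bb$, and fix $1\le j\le k$ and $l\ge1$. The variable $J=\langle H_j(X_\perp),v^{\otimes j}\rangle$ is a fixed polynomial in $b^\top W$ and $|v|^2$, and $EJ^2\le1$. Let $\bar U$ be the mean of $U$ given the cell. The coordinates of $P_VX$ are cut independently, so $E|U-\bar U|^2\le d\,\epsilon_m'$. Here $\epsilon_m'\to0$ is the mean squared error for one coordinate.

For a Lipschitz function $\psi$ with $|\psi|\le1$, the Cauchy–Schwarz inequality gives
$$|E\{\psi(\bar U)\tanh^l(Y)J\}|\le\sum_C|\langle T_{Cjl},v^{\otimes j}\rangle|\le\{2^l\operatorname{tr}(B^\top M_VB)\}^{1/2}\to0 .$$
Replacing $\bar U$ by $U$ changes the left side by $o(1)$. So in the limit $E\{\psi(U)\tanh^l(Y)J\}=0$. This also holds for $l=0$, by independence. These test functions determine finite signed measures on $\mathbb R^d\times[-\infty,\infty]$, so $E(J\mid U,Y)=0$.

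The vectors $S^\top b$ cover all directions of $\mathbb R^r$. Hence the law of $Z$ given $(U,Y)$ is almost surely in $\mathcal M_k$. Conditionally on $U$, condition (iii) of Theorem 2.4 therefore holds. So $\kappa(g_{U,S})>k$ almost surely, which contradicts $\kappa_S(g)\le k$. When $V=\{0\}$ we have $\Sigma=I_d$, and only $\kappa(g)\le k$ is used. $\blacksquare$

### B.2 Proof of Theorem 2.4

It remains to show that (i) implies (ii). Let $f_0(y|z)$ be the normal density with variance one and $\tau$th quantile $g(z)$. If $g$ is constant, $f_0$ itself works. Otherwise take $\eta_i,\pi_i,c_i$ from Lemma B.1.

Call a function of $z$ *balanced* if it integrates $\mathbf h$ to zero. A positive balanced function, once normalized, is in $\mathcal M_k$. We build a joint density all of whose $y$-sections are balanced.

**Step 1.** For large $L$, put $\xi=1-(1-1/L)\chi_L$ and
$$\mu_y(z)=\xi(z)\varphi(z)f_0(y|z),\qquad w(y)=C_0\int(1+|z|)^k\mu_y(z)\,dz,$$
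$$\nu_1(y,z)=w(y)\pi_0(z)-\mathcal K\mu_y(z).$$
By (B.1), $0\le\nu_1\le2w\pi_0$. Each section $\mu_y+\nu_1(y,\cdot)$ has the moments of $w(y)\gamma$, so it is balanced. Moreover, $\int w\,dy\to0$ as $L\to\infty$, at a rate that does not depend on $g$.

**Step 2.** The vector
$$a=\iint\mathbf h(z)1\{y<g(z)\}(\mu_y+\nu_1)\,dy\,dz$$
is $O(\int w)$. By Lemma B.1 there are $\lambda_i\ge0$ with $\sum_i\lambda_ic_i=-a$ and $\sum_i\lambda_i=O(|a|)$. Put
$$\nu_2(y,z)=\nu_1(y,z)+\sum_i\lambda_i\eta_i(y)\pi_i(z).$$
This function vanishes for $z$ outside a compact set that does not depend on $L$. Also $\sup_z\int\nu_2\,dy\to0$ as $L\to\infty$.

**Step 3.** Define the masses still missing below and above the quantile:
$$\ell_-(z)=\tau\varphi-\int_{y<g(z)}(\mu_y+\nu_2)\,dy=\tau(1-\xi)\varphi-\int_{y<g(z)}\nu_2\,dy,$$
$$\ell_+(z)=(1-\tau)\varphi-\int_{y>g(z)}(\mu_y+\nu_2)\,dy=(1-\tau)(1-\xi)\varphi-\int_{y>g(z)}\nu_2\,dy .$$
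For large $L$, both are nonnegative, continuous and supported in $\{|z|\le L+1\}$. The choice of the $\lambda_i$ makes $\ell_-$ balanced. The sum $\ell_-+\ell_+$ is $\varphi$ minus an integral of balanced sections, so $\ell_+$ is balanced too.

Choose continuous, compactly supported probability densities $\eta_-$ and $\eta_+$, located respectively below and above the range of $g$ on $\{|z|\le L+1\}$. Set
$$f(y|z)\varphi(z)=\mu_y(z)+\nu_2(y,z)+\eta_-(y)\ell_-(z)+\eta_+(y)\ell_+(z).$$
Then $f(\cdot|z)$ has mass $\tau$ below $g(z)$ and mass $1-\tau$ above it. It is bounded and continuous, and $f\ge f_0/L$. Every $y$-section of the joint density is positive and balanced. This proves (ii). $\blacksquare$

**Note:** The construction can be made measurably for the family $g_{u,S}$. The set of $u$ for which $g_{u,S}$ is constant is closed, and there we use $f_0$. By Lemma B.1, the remaining $u$ with $\kappa(g_{u,S})>k$ form an open set. In particular, $\kappa(g_{u,S})$ is measurable in $u$. Near each point of this open set, the convex hull of the $c_i(g_{u,S})$ contains a fixed ball about zero, so the same $\eta_i,\pi_i,L,\eta_\pm$ work. Taking the solution $(\lambda_i)$ of least norm makes $f$ measurable in $u$ there. Countably many such neighborhoods cover the open set.

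### B.3 Proof of Theorem 4.1

We have $\kappa(g_{U,S})>K-1$ almost surely. By the preceding note, there is a conditional density $f(y|u,z)$ with $\tau$th quantile $g(u+Sz)$ under which the law of $Z$ given $(U,Y)$ is in $\mathcal M_{K-1}$.

Let $N=\lfloor(p-d)/r\rfloor$. Split $X$ into a first block $X_0\in\mathbb R^d$, blocks $X_1,\dots,X_r\in\mathbb R^N$, and leftover coordinates. For a unit vector $\theta\in\mathbb R^N$, put
$$U=(I_d-SS^\top)^{1/2}X_0,\qquad Z=(\theta^\top X_1,\dots,\theta^\top X_r)^\top=\Theta^\top X,$$
and draw $Y$ from $f(\cdot|U,Z)$. This defines $P_\theta$. The matrix $B_\theta$ with $B_\theta^\top X=U+SZ$ has orthonormal columns. The variable $\Lambda$ is finite and its law does not depend on $p$, so Assumption 2.1 holds. If $S=I_d$, then $U=0$ and $Y$ depends on $X$ only through $B_\theta^\top X$.

Write $\bar X=(X_1,\dots,X_r)$, and let $\Omega$ consist of $Y$ and the other predictors. The law of $\Omega$ does not depend on $\theta$. Under $P_0$, let $\Omega$ have this law, and let $\bar X$ be standard normal and independent of it.

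Put $\zeta_j=E\{H_j(Z)\mid\Omega\}$. The part of $\bar X$ orthogonal to $\Theta$ is standard normal and independent of $(Z,\Omega)$. Hence $E_\theta\{H_j(\bar X)\mid\Omega\}=\Theta^{\otimes j}\zeta_j$. The inner product of these tensors for $\theta$ and $\theta'$ is $(\theta^\top\theta')^j\|\zeta_j\|_F^2$. Since $\zeta_j=0$ for $1\le j<K$, Fact 1 gives
$$\Psi(\rho):=\sum_{j\ge1}E\|\zeta_j\|_F^2\,\rho^j\le C\rho^K(1-\rho)^{-r},\qquad0\le\rho<1. \tag{B.3}$$

**Part (a).** For a law $\mu$ on the sphere, the mixture $P_\mu=\int P_\theta\,d\mu$ satisfies
$$\chi^2(P_\mu,P_0)\le\iint\Psi(|\theta^\top\theta'|)\,d\mu\,d\mu. \tag{B.4}$$
Indeed, if the right side is finite, the Hermite series of the conditional law of $\bar X$ given $\Omega$ converges in $L^2(\gamma)$ almost surely. Its sum defines a signed measure with the same moments as that conditional law. Both have exponential moments, so they coincide, and Parseval's identity gives (B.4).

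Let $\rho_0=N^{\epsilon-1/2}$, and let $\mu$ be uniform on a subset of the sphere of uniform measure $\alpha\ge\exp(-N^{2\epsilon}/10)$. For independent uniform vectors, $\theta^\top\theta'$ has density at most $\sqrt N(1-\rho^2)^{(N-3)/2}$. Split (B.4) at $\rho_0$ and use (B.3). For large $N$,
$$\chi^2(P_\mu,P_0)\le C\rho_0^K+C\alpha^{-2}\sqrt N\exp(-N^{2\epsilon}/4)\le C'\rho_0^K<1/n .$$
So $|E_\mu q-E_0q|<n^{-1/2}$ for every query $q$. Apply this to the set of $\theta$ with $E_\theta q-E_0q>n^{-1/2}$, and likewise to $-q$. It follows that $E_0q$ is a valid answer outside a set of $\theta$ of measure at most $2\exp(-N^{2\epsilon}/10)$.

Condition on the algorithm's internal randomness, and answer $E_0q$ whenever that is valid. By a union bound, with probability tending to one the algorithm returns a subspace $V_0$ that does not depend on $\theta$. Now $E\|P_{V_0}\Theta\|_F^2\le\dim V_0/N$ and $\Theta^\top B_\theta=S^\top$. Therefore
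$$\|(I-P_{V_0})B_\theta\|_F\ge\|\Theta^\top(I-P_{V_0})B_\theta\|_F\ge\|S\|_F-o_p(1).$$

**Part (b).** Let $D=\lfloor p^\epsilon\rfloor$, and let $a_j\ge0$ be the coefficient of $\rho^j$ in $\{1+\Psi(\rho)\}^n$. Expand $T$ in Hermite polynomials of the $n$ copies of $\bar X$, with coefficients depending on the $n$ copies of $\Omega$. The term of degree zero has the same mean under $P_\theta$ and $P_0$. For the other terms, the Cauchy–Schwarz inequality and $0\le E(\theta^\top\theta')^j\le(j/N)^{j/2}$ give
$$\{E(E_\theta T)-E_0T\}^2\le\sum_{j=1}^Da_jE(\theta^\top\theta')^j\le\{1+\Psi(\sqrt{D/N})\}^n-1 .$$
By (B.3) this tends to zero, because $n(D/N)^{K/2}\to0$. $\blacksquare$

### B.4 Proof of Theorem 4.3

Fix $m$. Each round uses fresh observations, and $M_V$ is a sum of a bounded number of terms with bounded coefficients. By Lemma B.2, with probability tending to one, the estimate of $M_V$ has operator norm error at most $1/m$ in every round. We work on this event.

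**Progress in one round.** Let $\Pi$ project onto the selected eigenvectors, and let $\Pi'$ project onto the rest of $V^\perp$. Since $\operatorname{tr}M_V\le1$, the $(m+1)$th eigenvalue of $M_V$ is at most $1/m$. By Weyl's inequality, $\Pi'M_V\Pi'\preceq(3/m)I$. As $0\preceq M_V\preceq I$,
$$\operatorname{tr}(B^\top M_VB)\le2\|\Pi B\|_F^2+6d/m .$$
Given $\delta\in(0,1)$, take $\eta$ and $m_0$ from Lemma B.3, and let $m\ge\max(m_0,12d/\eta)$. Every round that starts with $\|(I-P_V)B\|_F\ge\delta$ then increases $\|P_VB\|_F^2$ by at least $\eta/4$. Applied to the first round, this proves (a).

Under the hypothesis of (b), not all $m$ rounds can be of this kind, since $m\eta/4>d$. So the final $V$ satisfies $\|(I-P_V)B\|_F<\delta$.

**The final fit.** The $\tau$th conditional quantile of $\tanh Y$ is $q_0=\tanh g(B^\top X)$. The excess check risk of a function $q(X)\in[-1,1]$ is
$$\mathcal E(q)=E\int_{q_0}^{q}\{\Pr(\tanh Y\le s\mid X)-\tau\}\,ds\le E|q-q_0| .$$
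Fix $\epsilon'>0$, and choose a Lipschitz $h$ with values in $[-1,1]$ that is within $\epsilon'$ of $\tanh g$ in $L^1(\gamma)$. The polar factor of $P_VB$ has orthonormal columns in $V$ and is within $2\delta$ of $B$ in Frobenius norm. So for $\delta$ small and $m$ large, the net contains a function with $\mathcal E\le3\epsilon'$. The net is finite and the loss is bounded. Hence the selected function $\hat q$ has $\mathcal E(\hat q)\le4\epsilon'$ with probability tending to one.

On the event $\{\Lambda\le L,\ |g(B^\top X)|\le L\}$, the conditional density of $\tanh Y$ is at least $1/L$ within some distance $c_L>0$ of $q_0$. There the integral in $\mathcal E(q)$ is at least $\min(|q-q_0|,c_L)^2/(2L)$, and elsewhere it is nonnegative. For large $L$, this event has probability close to one uniformly in $p$. So a small enough $\epsilon'$ makes $E(\hat q-q_0)^2$ as small as we wish, where the expectation is over a new $X$.

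Finally, $\hat q$ is a function of $\widehat B^\top X$. With $\Sigma=B^\top(I-P_{\widehat B})B$, this gives
$$E(\hat q-q_0)^2\ge E\operatorname{var}(q_0\mid\widehat B^\top X)=\tfrac12E\{\tanh g(U+W)-\tanh g(U+W')\}^2,$$
where $U\sim N(0,I_d-\Sigma)$ and $W,W'\sim N(0,\Sigma)$ are independent. The right side is continuous in $\Sigma$. It is positive for $\Sigma\ne0$, by the observation at the end of Section 2. It is therefore bounded away from zero on the compact set $\{0\preceq\Sigma\preceq I_d,\ \operatorname{tr}\Sigma\ge\epsilon^2\}$. For small $\epsilon'$ we conclude that $\operatorname{tr}\Sigma<\epsilon^2$, which is (b). $\blacksquare$
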